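# Recursive Causality without Well-Foundedness: Complete Models for Loopless Networks

Claude

*Autonomous unpublished manuscript*

An insurer's policy fixes how fire leads to payment. A reinsurer's treaty fixes how payment leads to recovery, and a regulator's code fixes how losses lead to sanctions. Each of the three may be made conditional on the other two, including on the ways in which they are themselves conditional. The resulting cycle runs through the laws that connect events, and it can be present even when the events are ordered acyclically.

[Gabbay & Williamson, 2004] developed a calculus in which causal relations act as causes. Their networks are well-founded, and a relation acts through a variable with finitely many values. They consider letting the whole table of a relation be an input, but set this option aside because of the complications of iterating it. We ask whether both restrictions can be lifted at once. Can each node be given a space of laws so rich that every continuous way of responding to its parents' laws is again one of its laws? We call such a system of spaces a *complete model* (Sections 1 and 2).

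Our main theorem gives a complete model by Hausdorff spaces whenever each node has finitely many parents, no node is its own parent, and the outcomes form a nonempty $T_1$ space. All longer cycles, and infinite regresses, are allowed. For a finite discrete space of at least two outcomes, the absence of loops is also necessary, so the diagonal argument is the only obstacle. The proof occupies Sections 3–5. It is carried out in ZFC, and the spaces it produces are very large.

Section 6 shows that with such finite outcomes an odd cycle rules out $\sigma$-compact metrisable spaces. Section 7 gives a necessary condition on loops when outcomes are probability distributions, and answers the ubiquitous converse Lawvere problem negatively. We do not classify the probabilistic case with loops. Earlier work is discussed in Section 8.

## 1 Laws as Causes

Let $Y$ be a space of *outcomes*. An outcome may be a truth value, a probability table or an entire Bayesian network. A *law* for a node determines that node's outcome from the laws adopted at its parents.

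Number the insurer, reinsurer and regulator 1, 2 and 3, and let $x_1,x_2,x_3$ be their laws. The reinsurer's outcome has the form $e_2(x_2;x_1,x_3)$. Suppose the insurer wants its terms to depend on what the reinsurer would offer, under the actual regulation, against a standard policy $p$. It then needs a law whose outcome is

$$f(x_2,x_3)=g\bigl(e_2(x_2;p,x_3)\bigr)$$

for some $g$. Once this law is available, the other parties may use it as a benchmark in turn, and so on.

Any assignment of laws determines every outcome directly. There is no equilibrium to select, and an intervention simply replaces one law by another. The difficulty lies in supplying enough laws. If $|Y|\ge2$ and every function of the parents' laws must be available, then each node has strictly more laws than each of its parents. Cycles and infinite regresses are then impossible. We therefore ask for all *continuous* functions.

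## 2 Complete Models

DEFINITION 1. A *dependence graph* $D$ consists of a set $N$ of nodes, finite or infinite, and a finite set $Pa(i)\subseteq N$ for each $i\in N$. There is an arrow $j\to i$ when $j\in Pa(i)$, and a *loop* at $i$ when $i\in Pa(i)$.

A *model* of $D$ over a topological space $Y$ consists of nonempty topological spaces $X_i$ and jointly continuous maps

$$e_i:X_i\times X_{Pa(i)}\longrightarrow Y.$$

Here $X_J=\prod_{j\in J}X_j$ has the product topology, and the empty product is a point. The map $e_i(x;\cdot)$ is the *row* of $x$. The model is *complete* if, for each $i$, every continuous map $X_{Pa(i)}\to Y$ is a row.

Completeness survives two operations. We may delete arrows, by fixing the corresponding arguments. We may also replace $Y$ by a retract, by composing each $e_i$ with the retraction.

EXAMPLE 2. Let $D$ be $1\rightleftarrows2$ and let $Y=\{0,1\}$. Take $X_1=\mathbb N$ and $X_2=\{0,1\}^{\mathbb N}$. The points of $X_2$ are the maps $X_1\to Y$. There are only countably many continuous maps $X_2\to Y$, so $X_1$ can list them. This is a complete model.

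The example alternates discrete and compact spaces, which cannot be done for our three parties. Nevertheless:

THEOREM 3. *Every loopless dependence graph has a complete model by Hausdorff spaces over every nonempty $T_1$ space $Y$.*

COROLLARY 4. *Let $Y$ be a nonempty $T_1$ space with a continuous self-map that has no fixed point, such as $\mathbb R$ or a discrete space with at least two points. A dependence graph has a complete model over $Y$ if and only if it is loopless.*

**Proof.** One direction is Theorem 3. The other is the diagonal argument of [Lawvere, 1969]. Given a loop at $i$, delete the other arrows into $i$. For continuous $g:Y\to Y$, let $a$ have the row $x\mapsto g(e_i(x;x))$. Then $g$ fixes $e_i(a;a)$. ■

Theorem 3 must meet two opposed demands. The topologies must be fine enough to make the $e_i$ continuous, and coarse enough to leave no more continuous maps than the points can name. We shall use one kind of point to name maps by formulas, and three auxiliary kinds to force every continuous map to have a formula.

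## 3 Codes

Fix a loopless $D$, the space $Y$ and a point $0\in Y$. Put $Fam(k)=\{k\}\cup Pa(k)$.

Choose an infinite regular cardinal $\theta>|Y|$, and call a set *small* if it has fewer than $\theta$ elements. Choose a strong limit cardinal $\mu$ of cofinality $\theta$, greater than both $\theta$ and $|N|$. Put

$$\chi=2^\theta,\qquad\lambda=2^\mu,\qquad\kappa=\lambda^+.$$

Standard cardinal arithmetic [Jech, 2003, Chapter 5] gives

$$\chi^{<\theta}=\chi<\mu,\qquad\mu^{<\theta}=\mu,\qquad\mu^\theta=\lambda=\lambda^\mu.$$

For each node $j$ we build a set $Z_j$ of *codes of sort $j$*. Write $Z_J=\prod_{j\in J}Z_j$, and write $z_S$ for the restriction of a tuple $z$ to the coordinates in $S$.

Codes are created in a well-ordered sequence of *batches*, divided into consecutive *stages* $\delta<\kappa$. An object is *before* $\alpha$ if it is created at a stage less than $\alpha$. Each batch has a finite nonempty set of sorts and contains one *piece* of each of those sorts. A piece is either a single new code or a *ladder* $\{b^m:m\le\theta\}$ of new codes.

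On a ladder, every $b^m$ with $m<\theta$ is isolated, and the tails $\{b^{m'}:m\le m'\le\theta\}$, $m<\theta$, are the basic neighbourhoods of $b^\theta$. A small intersection of neighbourhoods of a point is again a neighbourhood.

**Tests.** For finite $J\subseteq N$, a *$J$-test* is a triple

$$\varphi=\bigl(k,\ S,\ (P_l)_{l\in Fam(k)\setminus S}\bigr),$$

where $\emptyset\ne S\subseteq J\cap Fam(k)$ and $P_l$ is a piece of sort $l$. If $k\notin S$, we require that $P_k$ does not come from a batch of kind (a) below. The test is *over* a set $K$ of pieces if every $P_l$ belongs to $K$, and is *before* $\alpha$ if every $P_l$ is. The $J$-tests over a small set form a small set.

Let $Val(\varphi)$ be the set of locally constant maps $\prod_lP_l\to Y$. It has at most $\chi$ elements. We shall define maps $E_k:Z_{Fam(k)}\to Y$, and the *result* of $\varphi$ on $v\in Z_J$ will be the map

$$\varphi(v):p\longmapsto E_k(v_S,p).$$

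A *$J$-table* $t$ chooses $t(\varphi)\in Val(\varphi)$ for every $J$-test, with $t(\varphi)$ constantly $0$ for all but at most $\chi$ tests.

For a set $A$ of tests, put $T_A=\prod_{\varphi\in A}Val(\varphi)$. Call $F:T_A\to Y$ *admissible* if for each $t\in T_A$ there is a small $B\subseteq A$ such that $F(t')=F(t)$ whenever $t'$ agrees with $t$ on $B$. We say that $B$ *determines $F$ at $t$*.

**Batches.** There are four kinds. Their data, including the nonzero entries of their tables, refer only to earlier stages.

(a) A *formula* is a single code of some sort $i$. It carries a set $A$ of at most $\chi$ many $Pa(i)$-tests, and an admissible $F:T_A\to Y$.

(b) A *table batch* is a tuple $b\in Z_J$ of single codes, carrying a $J$-table.

(c) An *imitation batch* is a tuple $b\in Z_J$ of single codes, carrying a tuple $v\in Z_J$ and a small set $K$ of pieces. We call $b$ an *imitation of $v$ on $K$*.

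(d) A *ladder batch* consists of ladders $\{b_j^m:m\le\theta\}$ for $j\in J$. It carries a $J$-table and, for each $m<\theta$, a pair $(v^m,K^m)$ as in (c). The tuple $b^m=(b^m_j)_{j\in J}$ also counts as an imitation of $v^m$ on $K^m$.

Batches of kinds (a) and (c) are given the zero table. A batch *mentions* a code if the piece containing that code belongs to the set $K$ of one of the batch's imitations.

**Evaluation.** For $z\in Z_{Fam(k)}$, apply the first of the following rules that is applicable.

(R1) If $z_k$ is a formula with data $(A,F)$, put
$$E_k(z)=F\bigl((\varphi(z_{Pa(k)}))_{\varphi\in A}\bigr).$$

For the other two rules, let $G$ be the latest batch meeting $z$. Write $z=(z_S,p)$, where $z_S$ consists of the coordinates in $G$. Let $P_l$ be the piece containing $p_l$, and let $\varphi$ be the test $(k,S,(P_l))$.

(R2) Suppose that $z_S$ is part of a single imitation, of $v$ on $K$. Suppose also that each $P_l$ either belongs to $K$ or comes from a batch that mentions some coordinate of $v$. Put $E_k(z)=E_k(v_S,p)$.

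(R3) Otherwise put $E_k(z)=t(\varphi)(p)$, where $t$ is the table of $G$.

Proposition 7 will show that these rules are well defined. They never refer to a batch later than all those meeting $z$, so values on earlier codes may be used in describing a stage.

**Stages.** At stage $\delta$ we first create one batch of kind (a), (b) or (c) for every possible choice of data before $\delta$. Ladder batches must be chosen more sparingly, since two of them could interfere through (R2).

A *plan* at $\delta$ consists of a finite nonempty $J$, a $J$-table $t$ with nonzero entries before $\delta$, a strictly increasing sequence $(\alpha_m)_{m<\theta}$ with supremum $\delta$, and a pair $(v^s,K^s)$ as in (c) for every sequence $s\in\mu^{m+1}$, $m<\theta$. We require that no piece meets $v^s$ for two different $s$. For $s$ of length $m+1$ we also require:

(L1) All coordinates of $v^s$ and all pieces in $K^s$ are before $\alpha_{m+1}$, and no coordinate of $v^s$ is before $\alpha_m$.

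(L2) If a $J$-test $\varphi$ is over $K^s$ and before $\alpha_m$, then $\varphi(v^s)=t(\varphi)$.

A *branch* $\beta\in\mu^\theta$ yields a ladder batch with table $t$: take $(v^m,K^m)$ to be the pair at $s=\beta\restriction(m+1)$. List the plans at $\delta$ in order type at most $\lambda$. For each in turn, create one ladder batch, choosing the branch so that:

(L3) Each earlier batch mentions a coordinate of $v^m$ for only boundedly many $m<\theta$.

This selection is an instance of the idea behind Shelah's black box; see [Eklof & Mekler, 2002, Chapter XIII].

PROPOSITION 5. *Each stage has at most $\lambda$ plans and creates at most $\lambda$ codes. A branch satisfying* (L3) *always exists.*

**Proof.** Inductively there are at most $\lambda$ codes and tests before $\delta$. There are then at most $\lambda^\chi=\lambda$ tables, sets $A$ and pairs $(v,K)$. For a given $A$ there are at most $2^{2^\chi}<\mu$ maps $F$. There are at most $\lambda^\mu=\lambda$ plans. This proves the first assertion.

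A batch from an earlier stage mentions only codes before some $\alpha_m$. A batch of kind (a), (b) or (c) mentions codes from only a small set of pieces. By (L1), neither can violate (L3).

There remain the ladder batches already created at stage $\delta$, of which there are fewer than $\lambda$. Each mentions codes from at most $\theta$ pieces, and so mentions a coordinate of $v^s$ for at most $\theta$ sequences $s$. A branch with unboundedly many initial segments among these sequences is the union of some of them. Each such batch therefore excludes at most $2^\theta=\chi$ branches. Fewer than $\lambda$ branches are excluded altogether, out of $\mu^\theta=\lambda$. ■

## 4 Consistency

We now show that the rules give every tuple a value, and that these values are locally constant. A test may involve infinitely many tuples, so we need a version of the tube lemma.

PROPOSITION 6. *Let $\varphi=(k,S,(P_l))$ be a test and let $z\in Z_S$. Let $\mathcal F$ be a filter of subsets of $Z_S$ containing $z$, closed under small intersections. Suppose that each $p\in\prod_lP_l$ has a neighbourhood $U_p$ such that $E_k$ is constant on $V_p\times U_p$ for some $V_p\in\mathcal F$. Then the result of $\varphi$ is constant on a member of $\mathcal F$.*

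**Proof.** Every open cover of a piece has a small subcover, because a tail omits only a small set. The same holds for finite products, by induction. Given a cover of $P\times Q$ by open rectangles, cover each slice $\{p\}\times Q$ by a small family of them and intersect their first sides. A small number of these intersections cover $P$, and regularity of $\theta$ finishes the step.

Now cover $\prod_lP_l$ by a small family of the $U_p$ and intersect the corresponding $V_p$. ■

The *weight* of a tuple is the multiset of the positions of the batches containing its coordinates. Weight decreases when one or more elements are removed and each added element is smaller than some removed element. This ordering is well-founded [Dershowitz & Manna, 1979]. Weight is constant on a product of pieces.

PROPOSITION 7. *The maps $E_k$ are well defined and are locally constant on every product of pieces.*

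**Proof.** Rule (R2) replaces codes by earlier codes, so it lowers weight. Rule (R1) consults tuples made from coordinates in $Pa(k)$ and from codes earlier than $z_k$. Since $k\notin Pa(k)$, the code $z_k$ is removed, and weight again decreases. This is the only use of looplessness.

We argue by induction on the weight of a product $Q$ of pieces.

Suppose first that its piece of sort $k$ is a formula $(A,F)$. By induction, the result of each $\varphi\in A$ lies in $Val(\varphi)$, so (R1) makes sense. By Proposition 6, each result is locally constant on $Q$. At any given point a small set of tests determines $F$. Intersecting the corresponding neighbourhoods shows that $E_k$ is constant near that point.

Otherwise $G$, $S$ and $\varphi=(k,S,(P_l))$ are the same throughout $Q$. If $G$ is not a ladder batch, then either (R2) applies throughout $Q$ or (R3) does. The conclusion follows by induction or from the definition of $Val(\varphi)$.

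Let $G$ be a ladder batch from stage $\delta$. Using (L3), choose $m_0<\theta$ with two properties:

- for $m\ge m_0$, the batch of no $P_l$ mentions a coordinate of $v^m$;
- every $P_l$ that is before $\delta$ is before $\alpha_{m_0}$.

If (R2) applies to $(b^m_S,p)$ with $m\ge m_0$, then every $P_l$ belongs to $K^m$, and hence is before $\alpha_{m_0}$. By (L2), the value given by (R2) is $t(\varphi)(p)$.

Thus $E_k$ equals $t(\varphi)(p)$ everywhere outside the slices $\{b^m_S\}\times\prod_lP_l$ with $m<m_0$. These slices are open, and their union is closed. On each of them a single rule applies, and gives a locally constant map. ■

We next enlarge the neighbourhoods so that a code is approached by its imitations. For $z\in Z_j$, a small set $K$ of pieces and $m<\theta$, let $W(z;K,m)$ consist of:

1. the code $z$;
2. the tail from $m$ of its ladder, if $z$ is the last point of a ladder;
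3. all $b_j$ such that $b$ is an imitation of some $v$ on some $K'\supseteq K$, with $v_j=z$.

Any small family of these sets, for fixed $z$, contains another in its intersection. A *box* around $z\in Z_J$ is a set $\prod_{j\in J}W(z_j;K,m)$. Call a map on $Z_J$ *steady* if it is constant on some box around each tuple.

PROPOSITION 8. *Every $E_k$ is steady.*

**Proof.** We find a box around $z\in Z_{Fam(k)}$ by induction on the weight of $z$.

Suppose that $z_k$ is a formula $(A,F)$. The tuples consulted in (R1) have lower weight, so the induction hypothesis supplies boxes around them. By Proposition 6, each test in $A$ has constant result on some box around $z_{Pa(k)}$. Admissibility then gives a box around $z_{Pa(k)}$ on which $E_k(z_k,\cdot)$ is constant.

In every case, choose $K$ and $m$ so that:

- $K$ contains the pieces of all the $z_l$;
- $E_k$ is constant on the part of the box given by clauses 1 and 2, as Proposition 7 allows;
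- if $z_k$ is a formula, $E_k(z_k,\cdot)$ is constant on the corresponding box around $z_{Pa(k)}$.

Let $y$ lie in the box. Call a coordinate of $y$ *new* if it comes from clause 3. New coordinates are created later than every piece in $K$. We prove $E_k(y)=E_k(z)$ by induction on their number.

If there are none, this follows from the choice of $m$. If $y_k$ is a formula, then $y_k=z_k$ and it follows from the third condition.

Otherwise let $G$ be the latest batch meeting $y$, and let $y_S$ consist of the coordinates in $G$. They are all new. They also belong to a single imitation. Indeed, suppose that $G$ is a ladder batch, with $y_l=b_l^r$, $y_{l'}=b_{l'}^{r'}$ and $r<r'$. By (L1), the code $z_{l'}=v_{l'}^{r'}$ is not before $\alpha_{r+1}$. But its piece belongs to $K\subseteq K^r$, contrary to (L1).

So $y_S$ is part of an imitation of some $v$ on some $K'\supseteq K$, with $v_S=z_S$. Each other coordinate of $y$ either lies in a piece belonging to $K$, or is new, in which case its batch mentions every $z_l$. Rule (R2) therefore applies. It replaces $y_S$ by $z_S$, giving a tuple in the same box with fewer new coordinates. ■

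## 5 Completeness

There are $\kappa$ codes of each sort, and the definition of steadiness might seem to leave room for $2^\kappa$ steady maps. The ladders prevent this.

PROPOSITION 9. *Let $J\subseteq N$ be finite and let $f:Z_J\to Y$ be steady. There are a set $A$ of at most $\chi$ many $J$-tests and an admissible $F:T_A\to Y$ such that*
$$f(v)=F\bigl((\varphi(v))_{\varphi\in A}\bigr)\qquad\text{for all }v\in Z_J.$$

**Proof.** If $J$ is empty, take $A$ empty. Otherwise choose, for each $v$, a box around $v$ on which $f$ is constant, and let $K(v)$ be its set of pieces. Then

$$f(b)=f(v)\quad\text{whenever } b \text{ imitates } v \text{ on a set containing } K(v).\tag{1}$$

A *condition* $p$ assigns a value $p(\varphi)\in Val(\varphi)$ to each of a small set of $J$-tests. Two conditions are *compatible* if they agree on their common domain. Let $p(v,\alpha)$ be the condition recording $\varphi(v)$ for all $J$-tests that are over $K(v)$ and before $\alpha$.

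Say that $p$ *forces* $c\in Y$ if for every $\alpha<\kappa$ there is a *witness* $v\in Z_J$ such that

$$\text{no coordinate of } v\text{ is before }\alpha,\qquad f(v)=c,\qquad p(v,\alpha)\subseteq p.$$

A witness for $\alpha$ is a witness for every smaller ordinal. Any condition extending $p$ forces whatever $p$ forces.

*Step 1. Suppose that for all sufficiently large $\alpha$ we have a tuple $v^\alpha$ with no coordinate before $\alpha$. Then $p(v^\alpha,\alpha)$ forces $f(v^\alpha)$ for some $\alpha$.*

If $\alpha$ has cofinality $\theta$, the tests in $p(v^\alpha,\alpha)$ are all before some $\beta(\alpha)<\alpha$. By Fodor's lemma, $\beta(\alpha)$ has a constant value $\beta$ on a stationary set. There are at most $\lambda$ conditions whose tests are before $\beta$, and at most $\lambda$ outcomes. So both $p(v^\alpha,\alpha)$ and $f(v^\alpha)$ are constant on an unbounded set of $\alpha$. The corresponding tuples are the required witnesses.

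*Step 2. If compatible conditions $p$ and $q$ force $c$ and $c'$ respectively, then $c=c'$.*

Extend $p\cup q$ by zeros to a table $t$, and choose $\alpha_0$ so that its nonzero entries are before $\alpha_0$. We build a plan by recursion on $m<\theta$.

Given $\alpha_m$, choose a witness $v^s$ for $\alpha_m$ for each of the $\mu$ sequences $s\in\mu^{m+1}$. Use $(p,c)$ if the ordinal $m$ is even and $(q,c')$ if it is odd. Choose the witnesses successively, each from later stages than its predecessors, and put $K^s=K(v^s)$. Take $\alpha_{m+1}>\alpha_m$ so that all these data are before it. At limits take suprema. Since $\kappa$ is regular and exceeds $\mu$, all these ordinals, and $\delta=\sup_m\alpha_m$, are below $\kappa$.

This is a plan at $\delta$. In particular, (L2) holds because $p(v^s,\alpha_m)\subseteq t$. So stage $\delta$ creates a ladder batch from it. By (1), $f(b^m)$ is $c$ for even $m$ and $c'$ for odd $m$. Steadiness at $b^\theta$ gives $c=c'$.

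*Step 3. There is a set $A$ of at most $\chi$ tests with the following property: if $p$ forces $c$, $q$ forces $c'$, and $p\restriction A$ is compatible with $q\restriction A$, then $c=c'$.*

A family of pairwise incompatible conditions has at most $\chi$ members. For, since $\chi^{<\theta}=\chi$, the $\Delta$-system lemma [Kunen, 1980, II.1.6] thins any $\chi^+$ conditions to $\chi^+$ whose domains have a common pairwise intersection. There are at most $\chi$ assignments on this intersection, so two of the conditions are compatible.

For each $c$, choose a maximal pairwise incompatible family $Q_c$ of conditions forcing $c$. Let $A$ be the union of the domains of the members of all the $Q_c$. Given $p$ and $q$ as above, the condition $p\cup(q\restriction A)$ forces $c$, and so is compatible with some $p'\in Q_c$. The domain of $p'$ lies in $A$, so $p'$ is compatible with $q$. Step 2 gives $c=c'$.

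*Step 4. Definition of $F$.*

Let $t\in T_A$, and extend it by zeros to a table. Every sufficiently late stage $\alpha$ creates a table batch $b^\alpha$ carrying $t$. By (R3), $\varphi(b^\alpha)=t(\varphi)$ for every $J$-test before $\alpha$. By Step 1, some condition $p\subseteq t$ forces an outcome $c$. Put $F(t)=c$. Step 3 gives

$$F(t)=c'\quad\text{whenever } q \text{ forces } c' \text{ and } q\restriction A\subseteq t.\tag{2}$$

Thus $F$ is well defined. It is admissible, because by (2) the domain of $p\restriction A$ determines it at $t$.

*Step 5. The formula represents $f$.*

Write $t_v=(\varphi(v))_{\varphi\in A}$. Given $v$, let the small set $B$ determine $F$ at $t_v$. Choose a small $K$ containing $K(v)$ and all pieces of tests in $B$. Every sufficiently late stage creates an imitation batch for $(v,K)$.

By Step 1, one of these batches $b$ has a condition $p(b,\alpha)$ that forces $f(b)$. So (2) and (1) give $F(t_b)=f(b)=f(v)$. By (R2), $b$ and $v$ give the same result on every $J$-test over $K$. Hence $t_b$ and $t_v$ agree on $B$, and $F(t_v)=f(v)$. ■

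It remains to turn the sets $W$ into a topology. They need not themselves be open, so we attach a fibre to each code. We use the theorem of [Herrlich, 1965]: for every $T_1$ space $Y$ there is a regular Hausdorff space $H$, with more than one point, such that every continuous map $H\to Y$ is constant. If $Y$ is discrete, $H=[0,1]$ will do.

**Proof of Theorem 3.** Fix such an $H$ and distinct points $h_0,h_1\in H$. Put $X_j=Z_j\times H$. Declare $U\subseteq X_j$ open when:

- each section $U_z=\{h:(z,h)\in U\}$ is open in $H$;
- whenever $h_0\in U_z$, there is a set $W=W(z;K,m)$ such that $h_1\in U_b$ for all $b\in W\setminus\{z\}$.

This defines a topology. For open $O\subseteq H$ and any $W=W(z;K,m)$, the set

$$(\{z\}\times O)\ \cup\ \bigl((W\setminus\{z\})\times(H\setminus\{h_0\})\bigr)\tag{3}$$

is open. If $h_0\notin O$, its first part is already open. These sets separate distinct points of one fibre.

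For distinct codes $z,z'$, the sets $W(z;K,m)$ and $W(z';K,m)$ are disjoint when $K$ contains both their pieces and $m$ is large. This is because a code belongs to at most one imitation, and the imitations in clause 3 are later than both pieces. The sets (3) therefore separate different fibres too, and $X_j$ is Hausdorff.

Define $e_i$ by applying $E_i$ to the code coordinates. By Proposition 8 and (3) with $O=H$, it is locally constant and hence continuous.

Now let $f:X_J\to Y$ be continuous, with $J$ finite. The inclusion of $H$ as any fibre is continuous, so $f$ is constant in each $H$-coordinate. It therefore induces $\bar f:Z_J\to Y$.

We claim that $\bar f$ is steady. Fix $z\in Z_J$ and $c\ne\bar f(z)$. Since $Y$ is $T_1$, the map $f$ omits $c$ on a product of open neighbourhoods of the points $(z_j,h_0)$. Each of these neighbourhoods projects onto a superset of some $W(z_j;K,m)$. So $\bar f$ omits $c$ on a box around $z$. There are fewer than $\theta$ choices of $c$, and a box inside all the resulting boxes proves the claim.

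Take $J=Pa(i)$ and apply Proposition 9. Since $|A|\le\chi<\kappa$, some stage creates a formula of sort $i$ with the resulting data $(A,F)$. By (R1), every point in its fibre has row $f$. ■

REMARK 10. The proof shows that the continuous maps $X_J\to Y$ are exactly those induced by steady maps. Hence an arbitrary $Y$-valued function of fewer than $\theta$ such maps is again continuous, and $\theta$ may be taken as large as we please. A law may thus consult any prescribed number of benchmarks, as in Section 1, and react to the results in any way at all. When the outcomes are probability tables, sharp thresholds and tests of exact independence are included.

## 6 Odd Cycles

Example 2 used only the natural numbers and the Cantor set. We now determine how far such familiar spaces can go.

THEOREM 11. *Let $Y$ be a finite discrete space with at least two points. Let $D$ be finite and strongly connected, with at least one arrow. Then $D$ has a complete model over $Y$ by $\sigma$-compact metrisable spaces if and only if it has no directed cycle of odd length.*

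**Proof.** Suppose there is no odd cycle. Colour each node by the parity of a directed path to it from a fixed node. Every arrow then joins different colours. Give one colour the space $\mathbb N$ and the other the Cantor space. For $r\ge1$, the space $Y^{\mathbb N^r}$ is a Cantor space, while the $r$th power of the Cantor space has countably many continuous maps to $Y$. So the construction of Example 2 applies.

Conversely, suppose that we have such a model and an odd cycle. Discard everything but the cycle, and retract $Y$ onto $\{0,1\}$. For each arrow $j\to i$, the rows of $X_i$ are then exactly the clopen subsets of $X_j$.

Call a space *wide* if it has an infinite partition into nonempty clopen cells. Call it *deep* if its clopen sets have infinitely many traces on some compact subset. Consider an arrow $j\to i$.

If $X_j$ is deep, with compact witness $C$, then $X_i$ is wide. Indeed, the restriction to $C$ of the row of $x$ is a locally constant function of $x$, by compactness, and takes infinitely many values.

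If $X_j$ is wide, then $X_i$ is deep. Choose one point in each of countably many cells. Evaluating rows at these points maps $X_i$ continuously onto $\{0,1\}^{\mathbb N}$. By $\sigma$-compactness, some compact subset has infinite image.

Some space on the cycle is wide or deep. To see this, suppose that a metrisable space is neither. Every compact subset meets only finitely many quasi-components. These are closed, so the complement of each is closed on every compact subset, and hence closed. The quasi-components are therefore clopen, and finite in number. But if $X_j$ has $q$ of them, then $X_i$ has at least $2^q$, because the row is constant on each quasi-component. This cannot continue round a cycle.

Going once round the odd cycle now yields a space $X_j$ that is both wide and deep. Let $j\to i\to k$ be consecutive arrows. A compact witness $C\subseteq X_j$ meets only finitely many cells of the infinite partition. So the trace of a row on $C$ can be chosen independently of its values at points selected from infinitely many other cells.

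Partition $X_i$ according to the trace on $C$. We obtain distinct clopen cells $V_0,V_1,\dots$, each of which maps continuously onto $\{0,1\}^{\mathbb N}$. Each $V_n$ therefore contains a compact $C_n$ whose set $T_n$ of clopen traces is infinite. Clopen subsets of the $V_n$ can be chosen independently, and their union is clopen. Restricting rows to the $C_n$ thus maps $X_k$ continuously onto $\prod_nT_n$, with each $T_n$ discrete. This product is not $\sigma$-compact, a contradiction. ■

With finitely many outcomes, and at least two, Example 2 thus serves for two mutually responsive parties. Three parties also have a complete model, but none by $\sigma$-compact metrisable spaces.

## 7 Loops

A probability simplex has the fixed point property, so Corollary 4 does not exclude loops for probabilistic outcomes. A second diagonal argument does restrict where they can occur.

The same argument settles the *ubiquitous converse Lawvere problem* of [Garrabrant, 2017b]. Call a continuous map $e:X\times X\to[0,1]$ *ubiquitous* if for every continuous $f:X\times X\to[0,1]$ there is an $x$ with $f(x,\cdot)=e(x,\cdot)$. The problem asks whether such a map exists.

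PROPOSITION 12. (i) *If an arrow of $D$ joins two distinct nodes that both have loops, then $D$ has no complete model over a simplex with at least two vertices.*

(ii) *No topological space admits a ubiquitous map.*

**Proof.** Suppose that $e:X\times X\to[0,1]$ is continuous and that every continuous map $X\to[0,1]$ is a row. The diagonal $d(x)=e(x,x)$ cannot be locally constant. Otherwise the indicator of $\{d<1/2\}$ would be continuous, and would differ at each $x$ from the row of $x$.

Choose $y_0$ at which $d$ is not locally constant, and put $s(y)=|d(y)-d(y_0)|$. Then $s(y_0)=0$, and $y_0$ lies in the closure of $\{s>0\}$. For continuous $u:X\to[0,1]$ define

$$\Phi(u)(y)=\min\bigl(1,\ \max(0,\ u(y)-u(y_0)+s(y))\bigr).$$

If $\Phi(u)=u$, then $u(y_0)=0$. Hence $u=\min(1,u+s)$, so $u=1$ wherever $s>0$. This contradicts continuity at $y_0$. Thus $\Phi$ has no fixed point.

For (i), retract the simplex onto an edge, and keep only the two loops and the arrow $j\to i$. The loop at $j$ supplies $\Phi$ for $X=X_j$. The map

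$$f(x,y)=\Phi\bigl(e_i(x;x,\cdot)\bigr)(y)$$

is continuous on $X_i\times X_j$, so it is the row of some $a$. Then $e_i(a;a,\cdot)$ is a fixed point of $\Phi$, which is impossible.

For (ii), taking $f$ independent of its first argument shows that every continuous map $X\to[0,1]$ is a row of a ubiquitous $e$. Ubiquity applied to $f(x,y)=\Phi(e(x,\cdot))(y)$ again gives a fixed point of $\Phi$. ■

The proof is unchanged if products are taken in the category of compactly generated spaces.

## 8 Related Work

*Recursive Bayesian networks* [Gabbay & Williamson, 2004] are the source of our question, and Definition 1 develops the first of the two options for inputs in their Section 9. Their theory obtains joint distributions from a finite hierarchy supplied in advance. Meta-causal models [Willig *et al.*, 2024] describe switching among causal relations. [Pavlovic & Pavlovic, 2019] allow causal models to act as causal factors; they postulate a universal type of models and permit nontermination. Here the spaces of laws are constructed, and every evaluation has an outcome.

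*Reflexive domains* [Scott, 1972] contain all their continuous self-maps. They rely on an information order with an undefined element, and their outcome spaces are not $T_1$. Theorem 3 needs no undefined outcome, no order and no fixed point property. In exchange it excludes loops, and it supplies neither unique names for maps nor a continuous choice of names.

*Converses to the diagonal theorem* of [Lawvere, 1969] concern a single space that names the maps on itself. For outcomes in $[0,1]$ this is the problem posed in [Garrabrant, 2017a]. [Bauer & Hanson, 2024] derive Brouwer's theorem from Lawvere's in a suitable topos. Any solution with a loop needs fixed points in the outcome space, whereas Theorem 3 applies to $\{0,1\}$ and to any finite number of parents. The failure of the fixed point property for the space of continuous self-maps of $[0,1]$ is known; see [Szymik, 2012, Example 6.3]. The operator in Proposition 12 is an elementary relative of that fact.

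*Universal type spaces* resolve a regress of beliefs about beliefs [Mertens & Zamir, 1985]. Completeness can fail when beliefs are definable sets [Brandenburger & Keisler, 2006], and holds when they are compact sets [Mariotti *et al.*, 2005]. The positive constructions use the fact that measures on a compact space, and its compact subsets, again form compact spaces. Continuous maps out of a compact space do not in general do so, as Theorem 11 reflects.

*Contracts on contracts* raise the same regress in economics. [Epstein & Peters, 1999] treat it by a hierarchy of descriptions. Other approaches use programs [Tennenholtz, 2004], specified commitment devices [Kalai *et al.*, 2010] or definable contracts [Peters & Szentes, 2012]. Applied to the complete loopless graph on finitely many players, Theorem 3 gives spaces of commitments in which every continuous response to the others' commitments is available. We know of no earlier result of this kind for three or more players with unordered outcomes and total evaluation.

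Besides the black box, our proof borrows its Step 3 from the theorem of [Bockstein, 1948] that disjoint open sets in a product of second countable spaces are separated on countably many coordinates.

## 9 Conclusion

Completeness for continuous laws does not require well-foundedness. With finite parent sets and a nonempty $T_1$ outcome space, laws can respond to one another along any loopless graph. For discrete outcomes, of which there are at least two, these are exactly the graphs that can be completed.

Two questions remain. We do not know whether the necessary condition in Proposition 12(i) is also sufficient for probabilistic outcomes. Nor do we know whether the spaces in Theorem 3 can be made compactly generated, or, for finite outcomes, metrisable once $\sigma$-compactness is given up.
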